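# On When Invariant Features Can Replace Equivariant Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Steerable convolutional networks pass vector and tensor fields from layer to layer. Moment-invariant networks reduce these fields to scalars in every layer, yet reach comparable accuracy on images. We prove that in the plane this reduction loses no expressive power. Every SE(2)-steerable network with smooth nonlinearities equals, on every input, a moment-invariant network of the same depth and kernel radius and of polynomially related size. This is one case of a complete classification. In any dimension, one set of hidden feature types can exactly replace another if and only if it does so after restriction to the stabilizer of a direction. Scalars therefore suffice for planar rotations, a pseudoscalar must be added when reflections are included, and no finite set of types suffices in three dimensions. For Gaussian-derivative filters the three-dimensional obstruction is exponential. Two steerable layers read the twist between two periodic slabs, while a network of any width with smaller hidden types needs depth linear in the resolution or an exponentially large product of layer norms.

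---

Steerable convolutional neural networks (CNNs) [2, 3] store the orientation of each local pattern in a vector or tensor field. The usual justification is that invariant features forget how the parts of an object are oriented relative to each other [4]. On geometric graphs this is a theorem: invariant message passing is strictly weaker than equivariant message passing [5].

Karella et al. [1] observed different behavior on images. Their Mom/Inv layer computes moments at every position and immediately reduces them to invariants. The resulting networks compete with steerable CNNs, and an added equivariant branch does not improve them. The authors suggest that relative orientation survives in the spatial arrangement of the invariants, and they propose extending the design to three dimensions. Their theory concerns the moments at a single position, so it does not decide either point. Universal approximation theorems such as [6] do not decide them either, since they do not compare networks of similar size.

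We prove three results. First, we give an **exact conversion** of every planar steerable CNN into a Mom/Inv network, with no genericity assumption on the input. Second, we obtain a **complete classification** of the sets of hidden types that can replace each other, for every rotation group that is transitive on directions. Third, we prove an **exponential lower bound** for approximation in three dimensions, which also covers nonsmooth nonlinearities. The proofs are in the appendices.

## 1 Background: Steerable and Mom/Inv Networks

### 1.1 Moment Types and Hidden Types

Let $d\ge2$, and let $G\subset \mathrm O(d)$ be a closed subgroup that acts transitively on the unit sphere. Representations are real, orthogonal and finite-dimensional. An irreducible representation is a **type**, and the trivial type is **scalar**. A **field** is a smooth map $h:\mathbb R^d\to V$ into a representation, with the action $(g\cdot h)(x)=g\,h(g^{-1}x)$.

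A **steerable kernel** from $V$ to $U$ is a compactly supported distribution $K$ with values in $\operatorname{Hom}(V,U)$ such that $K(gx)=gK(x)g^{-1}$. This includes ordinary filters, pointwise linear maps and steerable differential operators [7]. We write

$$\hat K(p)=\int K(y)\,e^{-p\cdot y}\,dy,\qquad p\in\mathbb C^d .$$

A **steerable network** of depth $L$ computes $F(f)=h_L$, where

$$h_0=f,\qquad h_\ell=\sigma_\ell(K_\ell*h_{\ell-1}). \tag{1}$$

Here $K_\ell$ is a steerable kernel from $V_{\ell-1}$ to $U_\ell$, and $\sigma_\ell:U_\ell\to V_\ell$ is smooth and equivariant. The input and the output consist of any number of scalar channels.

The components of $K_\ell*h_{\ell-1}$ are the **moments**, and the types in $U_\ell$ are the **moment types**. Moments are used only at the position where they are computed. The types in $V_\ell$ are the **hidden types**, which the next convolution sends to other positions.

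A **Mom/Inv network** is a network whose hidden types are all scalar. Each $\sigma_\ell$ is then an invariant function of the moments. It therefore factors through any invariant map of these moments that is discriminative in the sense of [1].

For a set $T$ of types that contains the scalar type, let $\mathcal N(T)$ be the set of operators computed by networks with hidden types in $T$. Depth, width, kernels and moment types are unrestricted.

### 1.2 The Little Group

Fix a unit vector $e$. Its stabilizer $H\subset G$ is the **little group**. We write $T_H$ for the set of irreducible representations of $H$ that occur in the members of $T$.

For $\mathrm{SO}(2)$, the little group is trivial. For $\mathrm O(2)$, it is generated by one reflection. For $\mathrm{SO}(3)$, it is $\mathrm{SO}(2)$, and the type of degree $k$ restricts to the angular frequencies $0,1,\dots,k$.

## 2 Building Mom/Inv Networks from Steerable Networks

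### 2.1 Scalar Potentials: Storing Orientation in Space

Let $G=\mathrm{SO}(2)$ and $\partial_\pm=\partial_1\pm i\partial_2$. A field $v$ of type $k\ge1$ is complex-valued, and a rotation by $\theta$ multiplies its values by $e^{ik\theta}$. The operator $\partial_-$ lowers the type by one, so

$$s=\partial_-^k v$$

consists of two scalar fields. For $k=1$ these are the divergence and the curl. Unlike classical phase normalization [8], this encoding needs no nonzero reference moment.

Two facts make it usable in a network. If $v=\sigma(K*h)$, the chain rule expresses $s(x)$ as an invariant function of finitely many moments of $h$ at $x$. Moreover, every subsequent convolution splits as

$$K'*v=Pv+Q*s, \tag{2}$$

where $P$ is a differential operator and $Q$ has no larger radius than $K'$. The first term can be recomputed at the receiving position. Only the second term needs data from other positions, and those data are scalar.

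### 2.2 Exact Conversion

**Theorem 1.** *Let $G=\mathrm{SO}(2)$. Let $F$ be a steerable network of depth $L$ with kernels supported in the ball of radius $r$. Suppose that all $U_\ell$ and $V_\ell$ have dimension at most $w$ and types at most $N$, where $N\ge1$.*

*(a) There is a Mom/Inv network of depth $L$, with kernels supported in the same ball, that equals $F$ on every smooth input. Each layer has at most $Lw$ channels and uses $O(wN^2L^3)$ moments of type at most $4NL$.*

*(b) If kernels of unbounded support are allowed, there is a Mom/Inv network of depth $L$ that equals $F$ on every smooth compactly supported input. Its layer $\ell$ has exactly $\dim V_\ell$ channels and uses at most $(2N+1)w$ real moments of type at most $2N$.*

Theorem 1 is proved in Appendix A. It confirms the explanation proposed in [1], including for symmetric patterns on which a reference moment vanishes.

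**Nonsmooth nonlinearities.** Suppose the kernels of $F$ are finite measures and its nonlinearities are only continuous. For $\|f\|_\infty\le1$, all moments stay in a fixed compact set. Radial mollification makes each $\sigma_\ell$ smooth, preserves equivariance and converges uniformly on compact sets. Hence Mom/Inv networks of the size in (a) approximate $F$ uniformly on all these inputs, and their size does not depend on the accuracy.

## 3 Which Hidden Types Are Needed

### 3.1 Exact Classification

**Theorem 2.** *For every $d\ge2$ and every $G$ as above,*

$$\mathcal N(T)\subseteq\mathcal N(T')\quad\Longleftrightarrow\quad T_H\subseteq T'_H .$$

*When the inclusion holds, the conversion preserves depth and kernel radius. When it fails, there is a network of depth two with hidden types in $T$ whose operator is not in $\mathcal N(T')$. That network uses only smooth filters, one skip connection and polynomial nonlinearities.*

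Sufficiency is proved in Appendix A and necessity in Appendix B. Since $H$ acts faithfully on $\mathbb R^d$, scalars can replace all other types exactly when $H$ is trivial. For the groups used in practice, the theorem gives the following.

| Group | Distinct classes $\mathcal N(T)$ | Types that realize every steerable network |
|---|---|---|
| $\mathrm{SO}(2)$ | One | Scalars |
| $\mathrm O(2)$ | Two | Scalars and any one other type, such as the pseudoscalar |
| $\mathrm{SO}(3)$ | A strictly increasing chain indexed by $\sup T\in\{0,1,\dots,\infty\}$ | No finite set |

With real radial profiles, the magnitudes and cosines used in [1] are also invariant under reflections. That design thus corresponds to the second row. The first row requires the sines of the relative phases as well.

### 3.2 The Cost of Approximation

Theorem 2 concerns exact equality. For a quantitative bound we use a standard family of filters.

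Let $\gamma_s$ be the Gaussian with $\hat\gamma_s(p)=e^{s^2p\cdot p}$. A **Gaussian network of order $q$** has the form (1), with Lipschitz equivariant nonlinearities and steerable kernels

$$K_\ell=A_\ell\,\delta+P_\ell(s_\ell\nabla)\gamma_{s_\ell},\qquad \deg P_\ell\le q .$$

The scales $s_\ell>0$ are arbitrary, and the network acts on bounded measurable fields. Its **gain** is the usual product of layer norms,

$$\Lambda=\prod_{\ell=1}^L\operatorname{Lip}(\sigma_\ell)\,\sup_{\xi\in\mathbb R^d}\|\hat K_\ell(i\xi)\| .$$

**Theorem 3.** *Let $G=\mathrm{SO}(3)$ and $m\in\{1,2,3,4,6\}$. There are constants $c,C>0$ such that, for every large $n$, there exist two inputs bounded by $C$ and a Gaussian network $F_n$ with the following properties.*

*(a) $F_n$ has depth two, order $m$, one hidden field of type $m$, and gain at most $C$.*

*(b) Suppose a Gaussian network of order $q$, with any width and hidden types smaller than $m$, is uniformly within $c$ of $F_n$ on both inputs. Then its depth and gain satisfy*

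$$C_q^{\,L}\,\Lambda\ \ge\ c\,e^{n/2},$$

*where $C_q$ depends only on $q$. The same holds for $G=\mathrm O(2)$ and $m=1$.*

Each input consists of two parallel slabs carrying a periodic texture of frequency $n$ with $m$-fold symmetry. In the second input, one slab is twisted. For fixed $q$, a network with smaller hidden types needs depth $\Omega(n)$ or gain $e^{\Omega(n)}$ to read the twist. For a hexagonal texture this applies to all hidden types up to five. Appendix C contains the proof and a version for compactly supported filters.

## 4 Conclusion and Limitations

For exact computation, a hidden type matters only through its restriction to the little group. This group is trivial for planar rotations, so local invariants over the continuous plane carry everything that equivariant features carry. In three dimensions, rotations about the direction of propagation remain, and each additional degree gives new operators.

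The results concern continuous domains and representability. They do not address training or pixel grids. Our invariant layers may combine the moments of different channels, so they are more general than the fixed basis implemented in [1]. The conversion differentiates hidden fields, which can amplify noise.

The necessity in Theorem 2 uses smoothness of the nonlinearities. Theorem 3 removes that assumption but restricts the radial profiles. It also uses periodic textures, which is why $m$ is limited to the crystallographic orders.

## 5 Related Work

**Expressivity of Invariant and Equivariant Networks.** The closest comparison is due to Joshi et al. [5]. They separate invariant from equivariant message passing on sparse geometric graphs, and they use rotationally symmetric configurations to study tensor order. Sverdlov and Dym [9] treat generic configurations. These results concern distinguishing graphs, and the separation in [5] disappears on complete graphs. Theorem 2 allows arbitrarily large kernels and compares the operators themselves.

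Yarotsky [6] proves SE(2) universality using derivatives of unbounded order followed by pointwise invariant polynomials. Further universality results appear in [10, 11]. Villar et al. [12] express equivariant functions of finitely many vectors through scalars. Theorem 1 instead reproduces a given deep network exactly, with a size bound.

**Spin Fields and Little Groups.** Turning a spin field into two scalars by differentiation is the E/B decomposition of polarization [13]. Little groups go back to Wigner [14], and Passaro and Zitnick [15] use the restriction from $\mathrm{SO}(3)$ to $\mathrm{SO}(2)$ along graph edges to accelerate convolutions. The projection in Appendix B is modeled on the helicity decomposition of scattering amplitudes [16].

**Analytic Tools.** Differential transcendence has been used to rule out representations by functions of fewer variables since Hilbert and Ostrowski [17]. Our use of Kähler differentials follows Ax [18] and Rosenlicht [19]. The exponential weights in Appendix C follow Combes and Thomas [20].

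---

## A Exact Conversion

We first encode one representation in another by a differential operator. We then establish the splitting (2) and apply it to every layer.

### A.1 Radial and Angular Parts

**Lemma 4.** *For representations $V,U$ there is an integer $q$ such that the entries of every equivariant map $S^{d-1}\to\operatorname{Hom}(V,U)$ are sums of spherical harmonics of degree at most $q$. Every steerable kernel from $V$ to $U$ satisfies*

$$\hat K(p)=\sum_a Y_a(p)\,g_a(p\cdot p), \tag{3}$$

*where the $Y_a$ are finitely many homogeneous harmonic polynomials of degree at most $q$, and the $g_a$ are entire matrix-valued functions.*

*Proof.* By Frobenius reciprocity, each type has finite multiplicity in $L^2(S^{d-1})=L^2(G/H)$. It therefore occurs in the harmonics of only finitely many degrees. The entries of an equivariant map span a representation whose types occur in $\operatorname{Hom}(V,U)$. This gives $q$.

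Choose the $Y_a$ to be an orthonormal basis of the harmonics of degree at most $q$. The function $r\mapsto\int_{S^{d-1}}\hat K(r\omega)Y_a(\omega)\,d\omega$ is entire. A homogeneous polynomial of degree $j$ contains only harmonics of degrees $j,j-2,\dots$, so this function has the form $r^{\deg Y_a}g_a(r^2)$ with $g_a$ entire. This proves (3) for real $p$, and hence for complex $p$. ∎

### A.2 Encoding

**Lemma 5.** *Suppose $V$ embeds in $W$ as a representation of $H$. Then there are steerable differential operators $D$ from $V$ to $W\oplus W$ and $E$ from $W\oplus W$ to $V$ such that $ED=\Delta^M$ for some $M\ge1$.*

*Proof.* Choose an isometric $H$-equivariant embedding $\iota:V\to W$. The formula $A(ge)=g\iota g^{-1}$ defines an equivariant map on the sphere with $A^{\mathsf T}A=I$. By Lemma 4, for large $j$ its even and odd parts extend to equivariant homogeneous polynomials $A_0$ and $A_1$ of degrees $2j$ and $2j+1$. Taking the even part of $A^{\mathsf T}A=I$ gives

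$$|p|^2A_0(p)^{\mathsf T}A_0(p)+A_1(p)^{\mathsf T}A_1(p)=|p|^{4j+2}I .$$

Set $Dv=(A_0(\nabla)v,\,A_1(\nabla)v)$ and $E(s,s')=\Delta A_0(\nabla)^{\mathsf T}s+A_1(\nabla)^{\mathsf T}s'$. ∎

### A.3 Locality

We use the division theorem [21, Theorem 7.3.2]. Let $u$ be a compactly supported distribution and $R$ a nonzero polynomial such that $\hat u/R$ is entire. Then $R(\nabla)\tilde u=u$ has a unique compactly supported solution, and the supports of $u$ and $\tilde u$ have the same convex hull.

**Lemma 6.** *Let $K$ be a steerable kernel supported in a closed ball about the origin, and let $ED=\Delta^M$ as above. Then*

$$K*v=Pv+Q*Dv$$

*for all fields $v$. Here $P$ is a steerable differential operator of order at most $q+2M-2$, and $Q$ is a steerable kernel supported in the same ball. Away from the origin, $Q$ is smooth wherever $K$ is.*

*Proof.* Let $\hat P$ be the Taylor polynomial of $\hat K$ of degree $q+2M-2$. It is equivariant. By (3), every term $Y_a(p)(p\cdot p)^j$ of higher degree has $j\ge M$. Hence $(\hat K-\hat P)/(p\cdot p)^M$ is entire.

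The division theorem, applied to each entry, gives $K=P\delta+\Delta^M\tilde K$ with $\tilde K$ supported in the ball. By uniqueness, $\tilde K$ is real and steerable. Define $Q$ by $Q*s=\tilde K*Es$. The last assertion follows from elliptic regularity. ∎

### A.4 Sufficiency

*Proof of sufficiency in Theorem 2.* Suppose $T_H\subseteq T'_H$, and consider a network (1) with hidden types in $T$. For $1\le\ell<L$, Lemma 5 gives operators $D_\ell,E_\ell$ such that $s_\ell=D_\ell h_\ell$ has types in $T'$. Set $s_0=f$ and $s_L=h_L$. Lemma 6 turns (1) into

$$h_\ell=\sigma_\ell\big(P_\ell h_{\ell-1}+Q_\ell*s_{\ell-1}\big),\qquad P_1=0,\quad Q_1=K_1. \tag{4}$$

Write $J^mu$ for the tuple of derivatives of $u$ of order at most $m$. If $u$ takes values in $U$, then $J^mu$ is a field with values in $\bigoplus_{i\le m}\operatorname{Sym}^i(\mathbb R^d)\otimes U$. The kernel $J^mQ_\ell$ is steerable and is supported in the same ball as $Q_\ell$.

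Let $o$ bound the orders of the $P_\ell$. By (4) and the chain rule, $J^mh_\ell(x)$ is a smooth equivariant function of $J^{m+o}h_{\ell-1}(x)$ and $(J^mQ_\ell*s_{\ell-1})(x)$. Since $P_1=0$, induction shows that it is a smooth equivariant function of the moments

$$\big(J^{m+(\ell-j)o}Q_j*s_{j-1}\big)(x),\qquad 1\le j\le\ell. \tag{5}$$

The same is true of $s_\ell(x)$, with $m$ equal to the order of $D_\ell$, or $m=0$ if $\ell=L$.

Layer $\ell$ of the new network receives $(s_0,\dots,s_{\ell-1})$, computes the moments (5) and evaluates $s_\ell$. It passes on its input by a skip connection, except in the last layer, which returns only $s_L=F(f)$. ∎

### A.5 Size in the Plane

*Proof of Theorem 1(a).* On a component of type $k\le N$, use

$$D=\partial_-^k,\qquad E=\Delta^{N-k}\partial_+^k$$

in place of Lemma 5. Then $ED=\Delta^N$, and $s_\ell$ has $\dim V_\ell$ scalar channels. In Lemma 4 we can take $q=2N$, so $o\le4N-2$.

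The derivatives in (5) have order at most $N+(L-1)(4N-2)\le4NL-N$. The moments therefore have type at most $4NL$. Including the skip connections, each layer has at most $Lw\binom{4NL+2}{2}+Lw$ moments. ∎

*Proof of Theorem 1(b).* The response of a layer to the zero input is constant and $G$-invariant, so its nonscalar components vanish. For compactly supported $f$, the nonscalar components of each $h_\ell$ thus have compact support.

With $\zeta=x_1+ix_2$, define the locally integrable kernels

$$C_k=\frac{\zeta^{k-1}}{2^k\pi\,(k-1)!\,\bar\zeta},\qquad k\ge1 .$$

The kernel $C_k$ has type $k$. We have $\partial_-C_1=\delta$ and $\partial_-C_k=C_{k-1}$ for $k\ge2$. Hence $v=C_k*\partial_-^kv$ for every compactly supported $v$.

It follows that $u_\ell=K_\ell*h_{\ell-1}$ is a steerable convolution of $s_{\ell-1}$ alone. The kernels of unbounded support act only on compactly supported channels. By the chain rule, $s_\ell(x)$ is a smooth invariant function of $u_\ell(x)$ and of $\partial_-^ju_\ell(x)\in U_\ell\otimes\mathbb C$ for $1\le j\le N$. These are at most $(2N+1)w$ real moments of type at most $2N$. ∎

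**Regular kernels.** The kernels in (5) can be singular at the origin. Suppose $K_1$ is smooth and the other $K_\ell$ are smooth away from the origin. Then the singularities can be removed by enlarging the layers.

Let $Q$ be one of the singular kernels, and let $\chi$ be a radial cutoff equal to one near the origin. Truncating a fundamental solution gives $\delta=\Delta^j\Gamma+\omega$, where $\Gamma$ and $\omega$ are radial with small support and $\omega$ is smooth. Then

$$Q*s=\big((1-\chi)Q+(\chi Q)*\omega\big)*s+\big((\chi Q)*\Gamma\big)*\Delta^js .$$

Both kernels are continuous for large $j$. It therefore suffices to store $\Delta^js$ along with $s$, choosing the exponents from the last layer backwards.

## B Necessity of the Little Group Condition

Suppose that $V\in T$ contains an irreducible representation $\tau$ of $H$ that is not in $T'_H$. We construct a network that sends a $\tau$-component through a radial filter $\kappa$. A realization with hidden types in $T'$ would force $\hat\kappa$ to satisfy an algebraic differential equation. We choose $\kappa$ so that this is impossible.

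### B.1 Differential Transcendence

An entire function $\psi(t)$, real on the real axis, is **differentially algebraic** if $\psi,\psi',\psi'',\dots$ are algebraically dependent over $\mathbb R(t)$.

**Lemma 7.** *There is a smooth radial function $\kappa$, supported in the unit ball, such that $\psi(t)=\hat\kappa(te)$ is not differentially algebraic.*

*Proof.* The numbers $\psi^{(2j)}(0)=\int\kappa(x)(e\cdot x)^{2j}dx$ are linearly independent functionals on the Fréchet space of such $\kappa$. Any finitely many of them define an open map. Each nonzero rational polynomial in these numbers therefore vanishes on a closed nowhere dense set. By Baire's theorem, we can choose $\kappa$ so that they are algebraically independent over $\mathbb Q$.

Suppose $R(t,\psi,\dots,\psi^{(m)})=0$ for a nonzero polynomial $R$. Choose $m$ minimal, and then choose the degree in $\psi^{(m)}$ minimal. Let $\Bbbk$ be the field generated by the coefficients of $R$. Differentiating the relation shows that $\Bbbk(t,\psi,\dots,\psi^{(m)})$ contains $\psi^{(m+1)}$, and hence all derivatives of $\psi$.

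This field has finite transcendence degree over $\mathbb Q$. The functions $\psi^{(2j)}$ thus satisfy a nonzero rational polynomial relation. Evaluating it at zero gives a contradiction. ∎

**Lemma 8.** *Let $y_1,\dots,y_k$ be real polynomials in variables $(t,\xi)$, none of which is a function of $t$ alone. Let $O$ be an open ball on which they are positive. Suppose that on $O$, $\psi(t)$ is a polynomial, with coefficients in $\mathbb R(t,\xi)$, in finitely many functions $g\circ y_\nu$ with $g$ analytic on $(0,\infty)$. Then $\psi$ is differentially algebraic.*

*Proof.* Let $\mathcal R=\mathbb R(t,\xi)$, let $\mathcal F$ be the fraction field of the analytic functions on $O$, and let $\Omega$ be the space of Kähler differentials of $\mathcal F$ over $\mathcal R$. We use two standard facts in characteristic zero [19].

- Elements of $\mathcal F$ are algebraically dependent over $\mathcal R$ exactly when their differentials are linearly dependent over $\mathcal F$.
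- A derivation $X$ of $\mathcal F$ that preserves $\mathcal R$ induces an additive map on $\Omega$, given by $L_X(a\,db)=(Xa)\,db+a\,d(Xb)$.

Let $\mathcal M_\nu\subset\Omega$ be the $\mathcal F$-span of all $d(g\circ y_\nu)$. For a rational vector field $X$, the function $Xy_\nu$ lies in $\mathcal R$, so

$$L_X\,d(g\circ y_\nu)=(Xy_\nu)\,d(g'\circ y_\nu). \tag{6}$$

Thus $L_X$ preserves every $\mathcal M_\nu$. Since $y_\nu$ depends on some coordinate $\xi_i$, we can define

$$X_\nu=\partial_t-\frac{\partial_ty_\nu}{\partial_{\xi_i}y_\nu}\,\partial_{\xi_i},\qquad X_\nu y_\nu=0,\quad X_\nu t=1 .$$

The hypothesis and the Leibniz rule give a relation of the following form with $m=0$:

$$\sum_{j=0}^m\alpha_j\,d\psi^{(j)}=\omega_1+\dots+\omega_k,\qquad \alpha_j\in\mathcal F,\quad\alpha_m\ne0,\quad\omega_\nu\in\mathcal M_\nu. \tag{7}$$

If $\omega_k\ne0$, write $\omega_k=\sum_{i=1}^r\beta_i\,d(g_i\circ y_k)$ with $\beta_r\ne0$. Divide (7) by $\beta_r$ and apply $L_{X_k}$. The result again has the form (7), with leading term $(\alpha_m/\beta_r)\,d\psi^{(m+1)}$. By (6), its $k$-th summand has at most $r-1$ terms.

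Repeating this step removes $\omega_k$, then $\omega_{k-1}$, and so on. We obtain a nontrivial linear relation among the $d\psi^{(j)}$. Hence the $\psi^{(j)}$ are algebraically dependent over $\mathbb R(t,\xi)$. Clearing denominators and comparing coefficients in $\xi$ gives a dependence over $\mathbb R(t)$. ∎

### B.2 The Separating Network

Let $\Pi$ denote the projection onto the $\tau$-isotypic part of a representation of $H$. Choose a basis $p^0=(p_1^0,\dots,p_d^0)$ of $\mathbb R^d$ whose sum is $e$, and a vector $v_0\in V$ with $\Pi v_0\ne0$.

The basis has trivial stabilizer, so $gp^0\mapsto gv_0$ is a continuous equivariant map on its orbit. Approximate this map uniformly by a polynomial and average over $G$. This gives an equivariant polynomial $b:(\mathbb R^d)^d\to V$ with $\Pi b(p^0)\ne0$.

Let $\phi$ be a nonzero, nonnegative, smooth radial function of compact support, and define

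$$B(f_1,\dots,f_d)(x)=b(\nabla_{x_1},\dots,\nabla_{x_d})\prod_{j=1}^d(\phi*f_j)(x_j)\Big|_{x_1=\dots=x_d=x}.$$

With $\kappa$ from Lemma 7, set

$$F(f_1,\dots,f_{2d})=\big\langle\kappa*B(f_1,\dots,f_d),\ B(f_{d+1},\dots,f_{2d})\big\rangle. \tag{8}$$

This is a network of depth two with hidden representation $V\oplus V$, of the kind stated in Theorem 2.

### B.3 Necessity

*Proof of necessity in Theorem 2.* Suppose a network (1) with hidden types in $T'$ computes (8).

**Expansion.** Use the inputs $f_j(x)=\varepsilon_je^{p_j\cdot x}$, with $p_j\in\mathbb R^d$ and $j\in I=\{1,\dots,2d\}$. For nonempty $S\subseteq I$, put $p_S=\sum_{j\in S}p_j$. The chain rule gives

$$\Big(\prod_{j\in S}\partial_{\varepsilon_j}\Big)h_\ell(x)\Big|_{\varepsilon=0}=a_{\ell,S}(p)\,e^{p_S\cdot x},$$

where the $a_{0,S}$ are constants and

$$a_{\ell,S}=\sum_{\{S_1,\dots,S_k\}}\sigma_\ell^{(k)}(u^0_\ell)\Big[\hat K_\ell(p_{S_1})a_{\ell-1,S_1},\dots,\hat K_\ell(p_{S_k})a_{\ell-1,S_k}\Big]. \tag{9}$$

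The sum runs over the partitions of $S$, and $u_\ell^0$ is the constant moment vector produced by the zero input. Each $a_{\ell,S}$ is an equivariant function of $(p_j)_{j\in S}$ with values in $V_\ell$.

Let $A=\{1,\dots,d\}$. Expand $a_{L,I}$ by (9), leaving a factor $a_{\ell,A}$ unexpanded whenever it appears. Such a factor occurs at most once in each term. When it occurs, every other set in that term contains $A$ or is disjoint from $A$. Therefore

$$a_{L,I}(p)=\sum_{\ell<L}\big\langle c_\ell(p_A,p_{d+1},\dots,p_{2d}),\ a_{\ell,A}(p_1,\dots,p_d)\big\rangle+a'(p), \tag{10}$$

for some functions $c_\ell$. The remainder $a'$ is a polynomial in the entries of the matrices $\hat K_\ell(p_S)$ with $S\ne A$.

Computing the same derivative from (8) gives

$$a_{L,I}(p)=\hat\kappa(p_A)\prod_{j\in I}\hat\phi(p_j)\ \big\langle b(p_1,\dots,p_d),\,b(p_{d+1},\dots,p_{2d})\big\rangle. \tag{11}$$

**Projection.** Restrict to the linear space $Z=\{p:p_A\in\mathbb Re\}$. Use the coordinates $t$ and $\xi=(p_2,\dots,p_{2d})$, where $p_A=te$. Let $H$ act on $Z$ by transforming $p_1,\dots,p_d$ and fixing the other vectors. This action preserves $t$, the functions $c_\ell$ and the factors $\hat\phi(p_j)$.

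On $V\oplus\bigoplus_\ell V_\ell$, the projection $\Pi$ is an integral of elements of $H$ against a multiple of the character of $\tau$. The linear span of these operators is finite-dimensional. Hence $\Pi=\sum_i\lambda_ig_i$ on this space, for finitely many $g_i\in H$ and $\lambda_i\in\mathbb R$.

Evaluate (10) and (11) at $g_i\cdot p$, multiply by $\lambda_i$ and sum. Since $\tau\notin T'_H$, the projection $\Pi$ vanishes on every $V_\ell$, and the first sum in (10) disappears. We obtain

$$\psi(t)\,R(p)\prod_{j\in I}\hat\phi(p_j)=\sum_i\lambda_i\,a'(g_i\cdot p), \tag{12}$$

where $R(p)=\langle\Pi b(p_1,\dots,p_d),\,b(p_{d+1},\dots,p_{2d})\rangle$. The polynomial $R$ is nonzero on $Z$, because $R(p^0,p^0)=|\Pi b(p^0)|^2$.

**Contradiction.** Let $S\ne A$ be nonempty. If $1\notin S$, then $p_S$ is a nonempty sum of vectors from $\xi$. If $1\in S$, then $p_S=te-p_{A\setminus S}+p_{S\setminus A}$, and at least one of the last two sums is nonempty. In both cases $|p_S|^2$ is not a function of $t$ alone. The same holds for $|(g_i\cdot p)_S|^2$, since $g_i$ acts invertibly on $Z$ and preserves $t$.

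Choose a ball in $Z$ on which all these polynomials are positive. The function $\hat\phi$ is radial and positive on $\mathbb R^d$, so $1/\hat\phi(p_j)$ is an analytic function of $|p_j|^2$. By (3), equation (12) now expresses $\psi$ in the form required by Lemma 8. Thus $\psi$ is differentially algebraic, contrary to the choice of $\kappa$. ∎

## C Twisted Bilayers

Let $G=\mathrm{SO}(3)$. Write $z=e\cdot x$, and identify the horizontal plane $e^\perp$ with $\mathbb C$.

- For $m\in\{1,2,4\}$, let $\Xi=\mathbb Z[i]$ and let $\rho$ be the rotation about $e$ given by $(3+4i)/5$.
- For $m\in\{3,6\}$, let $\Xi=\mathbb Z[e^{2\pi i/3}]$ and let $\rho$ be given by $(1+4\sqrt3\,i)/7$.

Nonzero elements of $\Xi$ have length at least one. The rotation $\rho$ has infinite order, because the number defining it is not an algebraic integer. The group $\Xi+\rho\Xi$ is a lattice.

All fields below have horizontal frequencies in $n(\Xi+\rho\Xi)$, so they share a period lattice. Let $\|h\|^2$ be the horizontal average of $|h|^2$, integrated over $z$. Let $1_\pm$ be the indicator of $\{\pm z>0\}$, and define the **twist**

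$$\Theta h=1_-\,h+1_+\,(\rho\cdot h).$$

It commutes with every pointwise equivariant nonlinearity.

### C.1 Insensitivity to the Twist

Fix $\mu\ge0$. For a steerable kernel $K=A\delta+k$ with $e^{\mu|z|}k$ integrable, put

$$|K|=\max\Big\{\sup_{\xi}\|\hat K(i\xi)\|,\ \sup_{|\xi|\ge n,\ \pm}\|\hat K(i\xi\pm\mu e)\|\Big\}.$$

For a network with such kernels and Lipschitz nonlinearities, put $\lambda_\ell=\operatorname{Lip}(\sigma_\ell)|K_\ell|$ and $\Lambda_{n,\mu}=\prod_\ell\lambda_\ell$.

**Proposition 9.** *Let $f$ be a bounded input with horizontal frequencies in $n\Xi$ and $\|f\|<\infty$. Suppose that $f$ vanishes for $|z|<1$ and is invariant under the rotation by $2\pi/m$ about $e$. If the hidden types of $F$ are smaller than $m$, then*

$$\|F(\Theta f)-\Theta F(f)\|\le3L\,\Lambda_{n,\mu}\,e^{-\mu}\,\|f\| .$$

*Proof.* Let $h_\ell$ be the hidden fields for the input $f$, and put $\eta_\ell=h_\ell-\rho\cdot h_\ell$.

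**Oscillation.** The field $h_\ell$ inherits the symmetries of $f$. At each height, its horizontal mean is fixed by the rotation of order $m$. Since the types in $V_\ell$ are smaller than $m$, this mean is fixed by every rotation about $e$. It therefore cancels in $\eta_\ell$, and all horizontal frequencies of $\eta_\ell$ have length at least $n$.

This property is preserved under multiplication by a function of $z$. For any $\eta$ that has it, Plancherel's theorem gives

$$\|e^{\pm\mu z}(K*\eta)\|\le|K|\,\|e^{\pm\mu z}\eta\|. \tag{13}$$

**Decay.** Let $W(z)=e^{2\mu z}+e^{-2\mu z}$ and $\|\eta\|_\mu=\|W^{-1/2}\eta\|$. By Cauchy–Schwarz,

$$\|a+b\|_\mu^2\le\|e^{\mu z}a\|^2+\|e^{-\mu z}b\|^2 .$$

Equality holds for $a=e^{-2\mu z}\eta/W$ and $b=e^{2\mu z}\eta/W$, whose sum is $\eta$. Applying (13) to these two parts gives $\|K*\eta\|_\mu\le|K|\,\|\eta\|_\mu$.

By equivariance, $|\eta_\ell|\le\operatorname{Lip}(\sigma_\ell)\,|K_\ell*\eta_{\ell-1}|$ pointwise. Since $\eta_0$ vanishes for $|z|<1$, we obtain

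$$\|\eta_\ell\|_\mu\le2\lambda_1\cdots\lambda_\ell\,e^{-\mu}\|f\|. \tag{14}$$

**Commutation.** Put $h=h_{\ell-1}$, $\eta=\eta_{\ell-1}$ and $K=K_\ell$. From $\Theta h=h-1_+\eta=\rho\cdot h+1_-\eta$ we get

$$K*\Theta h-\Theta(K*h)=-1_-\,\big(K*(1_+\eta)\big)+1_+\,\big(K*(1_-\eta)\big).$$

The two terms live on opposite half-spaces. Using $1_\pm\le e^{\pm\mu z}$, then (13), and then $e^{-2\mu|z|}\le2/W$, we find

$$\|K*\Theta h-\Theta(K*h)\|\le|K|\,\|e^{-\mu|z|}\eta\|\le\sqrt2\,|K|\,\|\eta\|_\mu .$$

Let $h'_\ell$ be the hidden fields for the input $\Theta f$, and put $\epsilon_\ell=\|h'_\ell-\Theta h_\ell\|$. Then $\epsilon_0=0$ and

$$\epsilon_\ell\le\lambda_\ell\big(\epsilon_{\ell-1}+\sqrt2\,\|\eta_{\ell-1}\|_\mu\big).$$

Together with (14), this gives $\epsilon_L\le2\sqrt2\,L\,\Lambda_{n,\mu}e^{-\mu}\|f\|$. ∎

### C.2 Separation

*Proof of Theorem 3.* Let $k_0,\dots,k_{m-1}\in\Xi$ be the $m$-th roots of unity, viewed as horizontal vectors. Fix a nonzero, even, smooth function $\chi\ge0$ supported in $1\le|z|\le2$. The two inputs are

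$$f_n(x)=\chi(z)\sum_je^{in\,k_j\cdot x}\qquad\text{and}\qquad\Theta f_n,$$

each regarded as two real channels.

**The network.** Let $Y(k)$ be the traceless part of $k^{\otimes m}$, which has type $m$. Define

$$a=\gamma_{1/n}*f,\qquad b=Y(-i\nabla/n)\,a,\qquad v=\operatorname{Re}(\bar a\,b),\qquad F_n(f)=|\gamma_1*v|^2 .$$

The kernel norms, and the moments of the two inputs, are bounded independently of $n$. Multiply both nonlinearities by fixed smooth radial cutoffs that equal one on these values. This gives (a).

Put $y=\sum_jY(k_j)$. Contracting with $(1,i,0)^{\otimes m}$ sends $y$ to $m$ and $\rho y$ to $m\rho^m$. Hence $\rho y\ne y$.

For the input $f_n$, we have uniformly as $n\to\infty$

$$a=e^{-1}\chi\sum_je^{in\,k_j\cdot x}+o(1),\qquad b=e^{-1}\chi\sum_jY(k_j)\,e^{in\,k_j\cdot x}+o(1).$$

Convolution with $\gamma_1$ multiplies a term of horizontal frequency $n(k_j-k_{j'})$ by $e^{-n^2|k_j-k_{j'}|^2}$. Therefore $\gamma_1*v\to(\beta_-+\beta_+)y$ uniformly, where

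$$\beta_\pm=e^{-2}\,\gamma_1*(1_\pm\chi^2)$$

are positive continuous functions of $z$. For the input $\Theta f_n$, the same calculation gives the limit $\beta_-y+\beta_+\rho y$. Thus

$$\Theta F_n(f_n)-F_n(\Theta f_n)\longrightarrow\beta_-\beta_+\,|y-\rho y|^2$$

uniformly. For some $c_0>0$ and all large $n$, this difference is at least $3c_0$ on $|z|\le1$.

**The lower bound.** Suppose $F$ has hidden types smaller than $m$ and is uniformly within $c_0$ of $F_n$ on both inputs. Then $\|F(\Theta f_n)-\Theta F(f_n)\|\ge c_0$. Since $\|f_n\|$ does not depend on $n$, Proposition 9 gives a constant $c_1>0$ with

$$L\,\Lambda_{n,\mu}\ge c_1e^{\mu}. \tag{15}$$

Take $\mu=n/2$. The functions $\alpha+P(p)e^{p\cdot p}$ with $\deg P\le q$ form a finite-dimensional complex space. They are bounded on the cone $|\operatorname{Re}p|\le|\operatorname{Im}p|/2$, where $\operatorname{Re}(p\cdot p)\le-\frac34|\operatorname{Im}p|^2$. The supremum over this cone and the supremum over imaginary $p$ are therefore equivalent norms on that space.

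Both sets are invariant under scaling. Applying the equivalence to $u^*\hat K_\ell(p/s_\ell)u'$ for all unit vectors $u,u'$ gives

$$|K_\ell|\le C'_q\,\sup_\xi\|\hat K_\ell(i\xi)\|,$$

independently of the width and the scale. Hence $L\Lambda_{n,n/2}\le(2C_q')^L\Lambda$. Now (15) proves (b) with $c=\min(c_0,c_1)$.

For $G=\mathrm O(2)$ and $m=1$, take a one-dimensional horizontal space, $\Xi=\mathbb Z$, and the reflection $\rho$ that fixes $e$. The horizontal mean of a scalar field is fixed by $\rho$, and $\rho y=-y$. The rest of both proofs is unchanged. ∎

### C.3 Other Filters

**Compact support.** Fix a finite dictionary of $C^r$ functions supported in the unit ball, such as filters with spline radial profiles. Suppose the kernel entries of each layer are combinations of $\delta$ and this dictionary, rescaled by some $s\le1$. Take $\mu=r\log(1+n)$. For a dictionary element $k$ and $|\xi|\ge n$, integration by parts gives

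$$\big|\hat k\big(s(i\xi\pm\mu e)\big)\big|\le C\,\frac{(1+n)^{sr}}{(1+sn)^r}\le C .$$

Equivalence of norms and (15) then yield $C^L\Lambda\ge c\,n^r$, with $C$ depending only on the dictionary.

**Planar rotations.** The exponential bound for $\mathrm O(2)$ disappears for $\mathrm{SO}(2)$. With $\Gamma=\int_0^1\gamma_{\sqrt t}\,dt$, we have $\Delta\Gamma=\gamma_1-\delta$, so the splitting (2) becomes

$$\gamma_1*v=v+(n\,\partial_+\Gamma)*\big(n^{-1}\partial_-v\big).$$

The transform of $\partial_+\Gamma$ is bounded on the cone above. A first layer that stores $f$ and $n^{-1}\partial_-v$, followed by a second that recomputes $v$ from $f$, therefore reproduces $F_n$ on uniformly bounded inputs with $\Lambda_{n,n/2}=O(n)$. The curl $\operatorname{Im}\partial_-v$ is a scalar for $\mathrm{SO}(2)$ but not for $\mathrm O(2)$, and allowing this one channel reduces the cost from exponential to linear.
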